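# Limits of Threshold Updating for an Energy Harvesting Sensor with Backup Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor sends status updates over an erasure channel, using harvested energy and paid backup energy. For Bernoulli harvesting and a constant erasure probability, Wang, Peng, Chen and Zhou proved that an age threshold policy minimizes the average Age of Information (AoI) plus the backup cost. We study how much of this survives when the erasure probability varies and is observed. Fix the battery size $B$, the Bernoulli harvesting rate, and a number $k$ of thresholds per battery and channel state. For arbitrarily large backup prices $c$, we construct Markov channels with outages on which every stationary $k$-threshold policy has $\Omega(c^{1/(4B+8k+2)})$ times the optimal excess cost. Excess cost is the cost above the AoI attainable with unlimited free energy. If the average AoI is replaced by a deadline violation probability, even the ratio of total costs is unbounded. For the average AoI we prove a ceiling. If the erasure probability outside outages is at most $\bar p<1$, a randomized policy that ignores the age matches the optimal backup consumption in steady state, with AoI larger by at most the factor $(3+2\sqrt2)(1+\bar p)/(1-\bar p)$. Finally, with Markov battery recharges, the optimal action can follow any prescribed finite pattern in the age, even on an i.i.d. fading channel.

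**Index Terms**—Age of information, energy harvesting, backup energy, threshold policy, lower bound.

## I. Introduction

The Age of Information [1] is the time since the newest delivered update was generated. A sensor with a small battery must decide when a lower age is worth a unit of energy. The usual answer is a threshold rule: transmit once the age reaches a level that depends on the battery state. Such rules are easy to store, compute and learn.

Wang et al. [2] established this structure for a sensor that buys backup energy when its battery is empty. Their proof rests on an inequality for the value function $V$ at age $\Delta$ and battery level $q$:

$$V(\Delta+1,q+1)-V(\Delta,q+1)\ \ge\ p\,[V(\Delta+1,q)-V(\Delta,q)].$$

Here $p$ is the constant erasure probability. In words, storing a unit never reduces the marginal cost of age more than spending it at once does. When a better slot may lie ahead, this reasoning no longer applies. One might still hope that a few thresholds per state give a good approximation. We show that no fixed number does for the excess cost, and we bound the loss in the total cost.

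Earlier work is mostly positive. Age thresholds are optimal on error-free channels in [3]–[5]. A threshold result for Markov harvesting without transmitter channel knowledge is given in [6], and one for a Gilbert–Elliott channel under an average energy constraint in [7]. The closest fading model is that of Jaiswal et al. [8], who prove a threshold in channel quality and conjecture age thresholds for channel probing. Their model charges for probing and has no backup, and we do not settle those conjectures. Gindullina et al. [9] give examples without a threshold in the battery level.

Constant-factor guarantees for stationary randomized scheduling are known for memoryless channels without batteries [10]. Our upper bound uses the classical device of preserving state-action frequencies [11], [12]. The new step is to control the resulting age with a finite battery in an arbitrary finite Markov environment.

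## II. System Model and Problem Formulation

### A. System Model Overview

Time is slotted. The *environment* $e[t]$ is a finite irreducible Markov chain that the sensor observes and cannot influence. In slot $t$ the sensor either transmits a fresh update, $a[t]=1$, or idles, $a[t]=0$.

Given the environment and the harvests, slots are erased independently, slot $t$ with probability $p(e[t])\in[0,1]$. The sensor learns the outcome only when it transmits. A slot with $p(e[t])=1$ is an *outage*, and the sensor idles in it. Other slots are *usable*. We assume usable states exist, and write $\bar p$ for their largest erasure probability.

### B. Age and Energy Supply

After a delivery in slot $t$, the age is $\Delta[t+1]=1$. Otherwise $\Delta[t+1]=\Delta[t]+1$.

The battery holds at most $B\ge1$ units, and a transmission uses one. If the battery is empty, that unit is bought at price $c>0$, which is $\omega C_r$ in [2]. After the decision, the integer harvest $b[t]\ge0$ and the state $e[t+1]$ are drawn from a joint law that depends only on $e[t]$. Then

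$$q[t+1]=\min\{(q[t]-a[t])^++b[t],\,B\}.$$

A constant erasure probability and i.i.d. Bernoulli harvests give the model of [2].

### C. Problem Formulation

The state is $\mathbf x=(\Delta,q,e)$, and the one-step cost is

$$C(\mathbf x,a)=\Delta+c\,a\,\mathbb 1\{q=0\}.$$

The objective is its long-run average. A stationary policy transmits with probability $\pi(\Delta,q,e)$.

We call $\pi$ a **$k$-threshold policy** if, for every $(q,e)$, the ages can be split into at most $k$ intervals on each of which $\pi(\cdot,q,e)$ is nondecreasing. The case $k=1$ contains all ordinary threshold policies, including those with randomized thresholds.

The *zero-wait* policy transmits in every usable slot. Let $\Delta_0[t]$ be its age and $A_0$ its mean age. No policy has a smaller average age, even with unlimited free energy. The *excess cost* of a policy is its average cost minus $A_0$. This is the part of the cost that energy management can affect.

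## III. Optimal Policy Analysis

### A. Markov Decision Process Formulation

A *steady state* of a stationary policy is an invariant distribution $\mu$ of $(\mathbf x,a)$ with finite mean age. We identify it with the corresponding stationary process on $t\in\mathbb Z$. Put

$$A(\mu)=\mathbb E_\mu\Delta,\qquad R(\mu)=\Pr\nolimits_\mu\{a=1,q=0\},\qquad J(\mu)=A(\mu)+cR(\mu).$$

Let $J^\star$ be the infimum of $J$ over all steady states, and $J_k$ the infimum over those of $k$-threshold policies. The following standard fact justifies working with steady states.

**Lemma 1.** *The infimum $J^\star$ is attained. For any initial distribution and any non-anticipative policies, which may depend on the horizon $T$,*

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}C(\mathbf x[t],a[t])\ge J^\star .$$

*For a fixed $k$-threshold policy, the same bound holds with $J_k$.*

*Proof:* See Appendix A. ∎

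### B. Lower Bound for Threshold Policies

Fix $B\ge1$, $k\ge1$ and $\lambda\in(0,1)$. Harvests are i.i.d. Bernoulli($\lambda$) and independent of the channel. For a large integer $m$, set

$$N=2k,\qquad W=B+N,\qquad n=m^{2B+N+1}.$$

For $i,j\in\{1,\dots,N\}$, set

$$\delta_i=nm^{2i},\qquad L_j=nm^{2(N-j)},\qquad c=n^2m^{2N}=m^{4B+8k+2}. \tag{1}$$

Let $\chi_j=m$ for odd $j$ and $\chi_j=1$ for even $j$. Define probability vectors $w_i=m^{-i}/Z_1$ and $\alpha_j=\chi_jm^j/Z_2$, where $Z_1,Z_2$ are normalizing constants. Put $Z=Z_1Z_2$.

The channel repeats independent *cycles* with six phases.

1. **First outage.** Draw $i$ with probability $w_i$. The outage lasts $\delta_i-1$ slots.
2. **Fork.** One slot has erasure probability $1/m$. Its channel state $f$ is the same for all $i$.
3. **Pause.** Draw $j$ independently with probability $\alpha_j$. If $j$ is odd, $m$ outage slots follow. If $j$ is even, there is no pause.
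4. **Window.** The next $W$ slots have erasure probability $1/m^2$.
5. **Second outage.** This lasts $L_j$ slots.
6. **Reset.** One slot has erasure probability $0$.

This is a finite irreducible Markov chain. Its state is $i$ and a slot counter in phase 1, and $j$ and a slot counter in phases 3–5.

For odd $j$, a unit spent at the fork is very likely replaced during the pause, so transmitting is better. For even $j$, the unit is better kept for the window. The weights are chosen so that the outcome $j=i$ matters most at age $\delta_i$:

$$w_i\alpha_j\min\{\delta_iL_j,c\}=\frac cZ\,\chi_j\,m^{-|i-j|}. \tag{2}$$

The preferred action therefore alternates with $i$. The cap at $c$ in (2) is provided by the backup supply.

Run the sensor and the zero-wait policy on the same erasures. In steady state, $\Delta[t]\ge\Delta_0[t]$ for all $t$. Let $X$ be the sum over one cycle of the nonnegative terms $C(\mathbf x[t],a[t])-\Delta_0[t]$. The cycle formula for stationary processes gives

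$$J(\mu)-A_0=\mathbb E X/\bar T. \tag{3}$$

Here the expectation is conditional on a cycle starting at time $0$, and the mean cycle length $\bar T$ does not depend on the policy. We measure $X$ in the unit

$$U=c\,m^{-2B}/Z.$$

**Lemma 2.** *For all large $m$, some deterministic stationary policy has a steady state with $\mathbb EX\le7N^2U$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Consider any policy and a cycle with $i=j$. Suppose the sensor enters the window with $q$ units and has made no delivery in this cycle. Then the conditional expectation of $X$ is at least $\frac12(1-\lambda)^Wm^{-2q}c$.*

*Proof:* See Appendix C. ∎

These two lemmas give the main result. Put

$$\gamma=\frac{(1-\lambda)^{B+2k+1}}{448k^2}.$$

**Theorem 1.** *Fix $B\ge1$, $k\ge1$ and $\lambda\in(0,1)$. For all large $m$, the channel and price above satisfy $J^\star>A_0$ and*

$$\frac{J_k-A_0}{J^\star-A_0}\ \ge\ \gamma m\ =\ \gamma\,c^{1/(4B+8k+2)}.$$

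*Proof:* Under every policy, the situation of Lemma 3 occurs with positive probability. Hence $J^\star>A_0$. By (3) and Lemma 2, it suffices to show that every steady state of a $k$-threshold policy $\pi$ has

$$\mathbb EX\ \ge\ \tfrac1{16}(1-\lambda)^{W+1}\,mU. \tag{4}$$

The at most $k-1$ cuts in the partition for $(B,f)$ cannot separate all $k$ pairs $(\delta_1,\delta_2),\dots,(\delta_{N-1},\delta_N)$. So some odd $i$ satisfies $\pi(\delta_i,B,f)\le\pi(\delta_{i+1},B,f)$. Consequently there is an index $l$ such that either

- $l$ is odd and $\pi(\delta_l,B,f)\le\frac12$, or
- $l$ is even and $\pi(\delta_l,B,f)\ge\frac12$.

Call a cycle *fresh* if the sensor transmitted in the preceding reset slot. Freshness is independent of the indices, harvests and erasures of the cycle. In a fresh cycle, the age at the fork is $\delta_i$. The first outage has at least $n$ slots, so for large $m$ it fills the battery with probability at least $\frac12$. We distinguish three cases.

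**Case 1.** The cycle is fresh with probability less than $\frac12$.

In a cycle that is not fresh, $\Delta-\Delta_0\ge L_N=n$ during the first $\delta_i$ slots. Keep only $i=N$, and use $n\delta_N=c$ and $Z_2\ge m^N$. This gives

$$\mathbb EX\ge\tfrac12w_Nc\ge\frac c{2Z}=\tfrac12m^{2B}U,$$

which implies (4).

**Case 2.** The cycle is fresh with probability at least $\frac12$, and $l$ is odd.

Consider the event that the cycle is fresh, $i=j=l$, the battery is full at the fork, and the sensor idles there. Its probability is at least $w_l\alpha_l/8=m/(8Z)$. Lemma 3 with $q=B$ gives $\mathbb EX\ge\frac1{16}(1-\lambda)^WmU$.

**Case 3.** The cycle is fresh with probability at least $\frac12$, and $l$ is even.

Consider the event that the cycle is fresh, $i=j=l$, the battery is full at the fork, and the sensor transmits there. Its probability is at least $w_l\alpha_l/8=1/(8Z)$. With conditional probability $(1-\lambda)/m$, the update is erased and the fork slot brings no harvest. There is no pause, so Lemma 3 applies with $q=B-1$. Thus

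$$\mathbb EX\ge\frac1{8Z}\cdot\frac{1-\lambda}m\cdot\frac12(1-\lambda)^Wm^{2-2B}c,$$

which is (4). ∎

So every $k$-threshold policy has either at least $\gamma m$ times the excess AoI of an optimal policy, or at least $\gamma m$ times its backup consumption.

In this example $A_0$ accounts for most of the total cost, because the outages are long. That term can be removed if only ages beyond a deadline $D$ are penalized. Define

$$J^D(\mu)=\Pr\nolimits_\mu\{\Delta>D\}+cR(\mu).$$

**Theorem 2.** *Fix $B,k,\lambda$ as in Theorem 1, and replace (1) by*

$$\delta_i=(N+i)n,\qquad L_j=(N+2-j)n,\qquad c=n,\qquad D=(2N+1)n.$$

*For all large $m$, some deterministic stationary policy has a steady state $\mu^\circ$ such that every steady state $\mu$ of a $k$-threshold policy satisfies $J^D(\mu)\ge\gamma m\,J^D(\mu^\circ)>0$.*

*Proof:* Let $X$ now be the number of slots in a cycle with $\Delta>D$, plus $c$ times the number of purchases. Then $J^D(\mu)=\mathbb EX/\bar T$. Appendices B and C prove Lemmas 2 and 3 for this version as well, with $U=cm^{-2B}/Z$. Positivity and Cases 2 and 3 therefore carry over unchanged.

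In Case 1, a cycle that is not fresh starts at age at least $L_N+2=2n+2$. If $i=N$, at least $n=c$ of its first $\delta_N=2Nn$ slots have age above $D$. So again $\mathbb EX\ge\frac12w_Nc$, and (4) follows. ∎

### C. Upper Bound on the Total Loss

For the average AoI, the subtraction of $A_0$ in Theorem 1 is unavoidable as long as $\bar p$ stays away from $1$. We show this for the general model of Section II.

Let $\mu$ be any steady state. Write $z=(q,e)$, and put $\kappa(z)=\Pr_\mu\{a=1\mid z\}$ on the support of $z$. The *age-blind version* of $\mu$ transmits with probability $\kappa(z)$ at every age, and idles off that support. It is a randomized 1-threshold policy.

The transitions of $z$ depend only on $(z,a)$. Hence the $\mu$-law of $(z,a)$ is also invariant for the age-blind version, and we run that version in this stationary regime.

Let $\sigma[t]$ be the time since the last transmission, successful or not, so that

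$$\sigma[t+1]=1+(1-a[t])\sigma[t].$$

Let $S$ and $S'$ be its means under $\mu$ and under the age-blind version. Since $\sigma\le\Delta$, we have $S\le A(\mu)$.

**Lemma 4.** *We have $2S'-1\le(3+2\sqrt2)(2S-1)$. Moreover, $\mathbb E[a\sigma^2]$ equals $2S-1$ under $\mu$, and $2S'-1$ under the age-blind version.*

*Proof:* See Appendix D. ∎

**Theorem 3.** *For every battery size, every finite irreducible environment and every steady state $\mu$, the age-blind version has a steady state $\mu'$ with*

$$R(\mu')=R(\mu),\qquad A(\mu')-\tfrac12\le\Gamma\left(A(\mu)-\tfrac12\right),\qquad \Gamma=(3+2\sqrt2)\frac{1+\bar p}{1-\bar p}.$$

*In particular, $J_1\le\Gamma J^\star$ at every price.*

*Proof:* The purchase rate depends only on the law of $(z,a)$, which is preserved.

Under the age-blind version, let $\nu$ be the transmission rate, and let $\mathbb E^\circ$ denote expectation given a transmission at time $0$. Let $I_0,I_1,\dots$ be the successive gaps between transmissions, going backward from time $0$. They are identically distributed under $\mathbb E^\circ$, and Lemma 4 gives $\nu\mathbb E^\circ I_0^2=2S'-1$.

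Throughout the gap $I_0$,

$$\Delta=\sigma+\sum_{j\ge1}I_j\,\mathbb 1\{\text{the last }j\text{ transmissions were erased}\}.$$

The policy ignores erasures. Given the whole path of $(z,a)$, its transmissions are therefore erased independently, each with probability at most $\bar p$. The cycle formula and the Cauchy–Schwarz inequality yield

$$A(\mu')\le S'+\nu\sum_{j\ge1}\bar p^{\,j}\,\mathbb E^\circ[I_0I_j]\le S'+\frac{\bar p}{1-\bar p}(2S'-1).$$

Thus $2A(\mu')-1\le\frac{1+\bar p}{1-\bar p}(2S'-1)$. Lemma 4 and $S\le A(\mu)$ give the stated bound. Taking $\mu$ optimal gives $J_1\le\Gamma J^\star$. ∎

### D. Structure of the Optimal Policy on Memoryless Channels

The failure of the threshold structure needs neither outages nor channel memory. Let the erasure probabilities be i.i.d., with any fixed finitely supported law on $(0,1]$ that has at least two values below $1$. Let $r$ be its smallest value, and let $p\in(r,1)$ be another of its values.

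Each harvest is now either zero or a full recharge, as in one of the models of [3]. Harvests are governed by a chain of observed *modes*, independent of the channel. Fix $N\ge1$, a probability vector $(\alpha_j)_{j\le N}$, a set $\mathcal P\subseteq\{1,\dots,N\}$ and a large integer $n$.

- Mode *sun* moves to mode *fork* with probability $1/n$, and otherwise stays.
- Mode *fork* moves to mode *dry $j$* with probability $\alpha_j$. Modes with $\alpha_j=0$ are omitted.
- Mode *dry $j$* moves to mode *sun* with probability $j/n$, and otherwise stays.

The battery is recharged whenever the next mode is sun or fork, and on the move from fork to dry $j$ for $j\in\mathcal P$. There are no other harvests. The price is $c=(1-r)n^3$.

For $x\in\{1,\dots,N\}$, let $\xi_x$ be the state with age $xn^2$, a full battery, mode fork and erasure probability $p$. Let $V_T$ be the optimal $T$-slot cost, with $V_0=0$, and let $Q_T(\cdot,a)$ be that cost when the first action is $a$. Put

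$$\theta_j=r(1-p)>0\quad(j\in\mathcal P),\qquad \theta_j=r-p<0\quad(j\notin\mathcal P).$$

**Lemma 5.** *There is $T_0(n)$ such that, for $T\ge T_0(n)$ and $1\le x\le N$,*

$$Q_T(\xi_x,0)-Q_T(\xi_x,1)=n^3r^{B-1}\sum_j\alpha_j\theta_j\min\{x/j,1\}+O(n^2).$$

*The implied constant does not depend on $n$ or $T$.*

*Proof:* See Appendix E. ∎

**Theorem 4.** *Fix $B\ge1$, an i.i.d. channel as above, and any word $(s_1,\dots,s_N)\in\{0,1\}^N$. There are a recharge chain with at most $N+2$ modes and a price such that every optimal steady state gives each $\xi_x$ positive probability and takes only the action $s_x$ there. In particular, for every $k$ the chain and price can be chosen so that no $k$-threshold policy is optimal.*

*Proof:* The matrix $(\min\{x,j\})_{x,j\le N}$ is invertible. So there are reals $d_j$, not all zero, with

$$\sum_jd_j\min\{x/j,1\}=2s_x-1\qquad(1\le x\le N).$$

Take $\mathcal P=\{j:d_j>0\}$, and take $\alpha_j$ proportional to $d_j/\theta_j\ge0$. By Lemma 5, for large $n$ and all $T\ge T_0(n)$,

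$$Q_T(\xi_x,1-s_x)-V_T(\xi_x)\ge1. \tag{5}$$

Let $\mu$ be an optimal steady state. Each $V_T$ is $\mu$-integrable, since $V_T\le T\Delta+T^2$. Invariance and Lemma 1 give

$$\sum_{t=1}^T\mathbb E_\mu[Q_t(\mathbf x,a)-V_t(\mathbf x)]=TJ^\star-\mathbb E_\mu V_T\le o(T).$$

The integrands are nonnegative, so (5) forces $\mu(\xi_x,1-s_x)=0$.

Some state of age $1$ has positive $\mu$-probability. From it, with positive probability, the next $xn^2-1$ slots are all erased and the environment then sits in mode fork with erasure probability $p$. The battery is full on entering that mode. Hence $\mu(\xi_x)>0$.

The last claim follows from the word $1,0,1,0,\dots$ of length $2k$. ∎

The states $\xi_x$ may be very rare, and Theorem 4 makes no claim about the size of the loss.

## IV. Conclusion

The threshold theorem of [2] does not extend to general observed Markov channels, even approximately. For every battery size and Bernoulli rate in $(0,1)$, no fixed number of thresholds guarantees a bounded factor in excess cost, or in total cost under a deadline penalty. For the average AoI plus backup cost, randomized threshold policies stay within a factor that depends only on $\bar p$. We do not know the best such factor, or whether its dependence on $\bar p$ can be removed.

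## Appendix

### A. Proof of Lemma 1

Take a sequence of horizons along which the average cost tends to its lower limit, which we may assume is finite. Average the law of $(\mathbf x[t],a[t])$ over $t<T$. These averages are tight, because $C\ge\Delta$ and there are finitely many states of each age. The space is countable, so a subsequence converges in total variation.

Each average satisfies the invariance equations up to an error $O(1/T)$. The limit is therefore a steady state of the policy given by its conditional action probabilities. By Fatou's lemma, its cost is at most the lower limit. If one fixed stationary policy was used, the limit is a steady state of that policy.

The zero-wait policy has finite average cost, so $J^\star<\infty$. The same compactness argument, applied to a minimizing sequence of steady states, shows that $J^\star$ is attained. ∎

### B. Proof of Lemma 2

Use the following policy.

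- Transmit in every reset slot.
- Transmit at the fork exactly when $i$ is odd.
- If the fork brought no delivery, transmit in each window slot until the first delivery. When $i<j$, skip any slot in which the battery is empty.

Every cycle after the first is fresh. The age and channel state then show whether a delivery has occurred in the cycle and, if not, the value of $i$. So the policy is stationary and deterministic. Its age is bounded after the first reset, so it has a steady state.

Both outages last at least $n$ slots. The probability that either brings fewer than $B$ harvests is exponentially small in $n$, while $X$ is bounded by a polynomial in $m$. These events contribute $o(1)$ to $\mathbb EX$. We may therefore assume that the battery is full at the fork and ignore purchases in the reset slot.

Let $q_W$ be the battery level at the start of the window. Let $F$ be the event that neither the fork nor the first $q_W$ window slots bring a delivery. Write $\varphi_{ij}=\Pr\{F\mid i,j\}$.

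**Case 1.** If $i$ is even, then $q_W=B$ and $\varphi_{ij}=m^{-2B}$.

**Case 2.** If $i$ is odd and $j$ is even, then $q_W\ge B-1$ and $\varphi_{ij}\le m^{1-2B}$.

**Case 3.** If $i$ and $j$ are odd, the pause restores the spent unit except with probability at most $(1-\lambda)^m$. For large $m$,

$$\varphi_{ij}\le m^{-1}\left[m^{-2B}+(1-\lambda)^mm^{2-2B}\right]\le2m^{-1-2B}.$$

Thus $\chi_j\varphi_{ij}m^{2B}$ is at most $2$ when $i$ and $j$ have equal parity, and at most $m$ otherwise. In every case,

$$\chi_j\varphi_{ij}\,m^{-|i-j|}\le2m^{-2B}. \tag{6}$$

Purchases in the window occur only on $F$, and only when $i\ge j$. In that situation their conditional mean is at most $1/(1-m^{-2})\le2$. At least $N$ window slots remain, so the conditional probability of no delivery is at most $m^{-2N}$.

Let $\ell=m+W$, and let $F'\subseteq F$ be the event that neither the fork nor the window brings a delivery. Note that $Z\le(2/m)\cdot Nm^N=2Nm^{N-1}$.

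*Average AoI.* Up to and including the fork, $\Delta=\Delta_0$. In the at most $\ell$ slots of the pause and window, $\Delta-\Delta_0\le\delta_i+\ell$. In the last $L_j+1$ slots, $\Delta-\Delta_0\le\ell+\delta_i\mathbb 1_{F'}$. The age part of $X$ is therefore at most

$$\delta_iL_j\mathbb 1_{F'}+O(nm^{2N+1}).$$

The error term is $o(U)$, because $U\ge nm^{2N+2}/(2N)$.

Given $F$, the mean of $\delta_iL_j\mathbb 1_{F'}$ plus the purchase cost is at most $\delta_iL_j$ if $i<j$. It is at most $2c+m^{-2N}\delta_iL_j\le3c$ if $i\ge j$. By (2) and (6),

$$\mathbb EX\le3\sum_{i,j}w_i\alpha_j\varphi_{ij}\min\{\delta_iL_j,c\}+o(U)\le6N^2U+o(U).$$

*Deadline version.* For large $m$ we have $\ell+1\le n$, while $\delta_i,L_j\le2Nn$. So the deadline is never exceeded outside $F'$. On $F'$, the age equals the slot number within the cycle, and the number of violations is at most

$$(\delta_i+\ell+L_j+1-D)^+\le(i-j+1)^+c+\ell+1.$$

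Here $U\ge m^2/(2N)$, so $\ell+1=o(U)$. The remaining cost is zero if $i<j$. If $i\ge j$, its mean given $F$ is at most $2c+m^{-2N}Nc\le3c$, and $w_i\alpha_j=\chi_jm^{-|i-j|}/Z$. So (6) again gives $\mathbb EX\le6N^2U+o(U)$. ∎

### C. Proof of Lemma 3

Condition on there being no harvest in the window. This has probability $(1-\lambda)^W$ and is independent of the erasures.

With probability at least $m^{-2q}$, the sensor's first $q$ transmissions in the window, or all of them if there are fewer, are erased. On this event there are two cases.

**Case 1.** The sensor makes a further transmission in the window. It must buy that unit, so $X\ge c$.

**Case 2.** The sensor makes at most $q$ transmissions and delivers nothing. Since $W>q$, it idles in some window slot. The erasure outcome of the first such slot is independent of the sensor's trajectory. So the zero-wait policy delivers there with conditional probability $1-m^{-2}\ge\frac12$. When it does, $\Delta-\Delta_0\ge\delta_i$ throughout the second outage, and $X\ge\delta_iL_i=c$.

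In the deadline version, Case 2 always gives at least $\delta_i+L_i-D=c$ violations. Multiplying the probabilities proves the lemma in both versions. ∎

### D. Proof of Lemma 4

Stationarity gives

$$\Pr\{\sigma=u+1\}=\Pr\{\sigma=u\}-\Pr\{\sigma=u,a=1\}.$$

Hence $\Pr\{\sigma=u\}=\Pr\{\sigma\ge u,a=1\}$. Summing over $u$, first with weight $1$ and then with weight $u$, yields $\mathbb E[a\sigma]=1$ and $\mathbb E[a\sigma(\sigma+1)]=2S$. Therefore

$$\mathbb E[a\sigma^2]=2S-1. \tag{7}$$

The same computation applies to the age-blind version once $S'<\infty$ is known.

Let $H(z)$ be the expected number of slots, up to and including the first transmission, for the age-blind version started at $z$. The support of $z$ is finite and closed under that policy. From each of its points, the process $\mu$ eventually transmits. Any finite path of $(z,a)$ with positive probability under $\mu$ also has positive probability under the age-blind version. So $H$ is finite on the support.

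Under the age-blind version, $\Pr\{\sigma>u\}$ is the probability that $u$ given consecutive slots are idle. Summing over $u\ge0$ gives $S'=\mathbb EH(z)<\infty$.

Let $G(z)$ be the mean of $H$ at the next state after idling at $z$, and put $G(z)=0$ if $\kappa(z)=1$. Then

$$H=1+h,\qquad h=(1-\kappa)G.$$

All expectations below are under $\mu$. By stationarity and Jensen's inequality,

$$\mathbb E(1+h)^2=\mathbb EH(z[t+1])^2\ge\mathbb E[(1-\kappa)G^2]\ge\mathbb E[(1+\kappa)h^2].$$

Since $h$ is a function of $z$, it follows that

$$\mathbb E[ah^2]=\mathbb E[\kappa h^2]\le1+2\mathbb Eh=2S'-1. \tag{8}$$

Next, $\sigma H$ is integrable. Stationarity and the recursion for $\sigma$ give

$$\mathbb E[\sigma H]=\mathbb EH+\mathbb E[(1-a)\sigma G].$$

Substitute $H=1+(1-\kappa)G$ on the left, and use $a-\kappa\le a(1-\kappa)$. Then

$$S'-S=\mathbb E[\sigma(a-\kappa)G]\le\mathbb E[a\sigma h]\le\sqrt{(2S-1)(2S'-1)},$$

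where the last step uses Cauchy–Schwarz with (7) and (8).

For $y=\sqrt{(2S'-1)/(2S-1)}$, this reads $y^2-1\le2y$. Hence $y\le1+\sqrt2$, and $y^2\le3+2\sqrt2$. ∎

### E. Proof of Lemma 5

Implied constants may depend on $N$, $B$ and the channel law.

First we show that, for every horizon $T$ and every environment state $e$ in mode sun,

$$0\le V_T(\Delta,B,e)-V_T(1,B,e)\le O(\Delta+n^2). \tag{9}$$

The left inequality holds because the younger sensor can copy the actions of the older one.

For the right inequality, let the older sensor simulate an optimal younger sensor and copy its transmissions. In addition, let it transmit in every usable slot until its first delivery. That delivery takes $O(1)$ slots on average, and afterward its age is never the larger one. So the extra age cost is $O(\Delta)$.

An extra transmission in mode sun uses a full battery and is followed by a recharge, so it costs nothing. Any other extra transmission causes at most one extra purchase, because only extra transmissions can increase the sum of the battery deficit and the number of extra purchases.

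Let $\rho<1$ be the mean erasure probability. The probability that slot $t\ge1$ is outside mode sun and is preceded by no delivery is at most $\rho^{t-1}t/n$. The extra purchases therefore cost $O(c/n)=O(n^2)$. This proves (9).

Now start at $\xi_x$, and let $\tau$ be the first time in mode sun. It does not depend on the actions. We have $\mathbb E\tau^2=O(n^2)$, $\Delta[\tau]\le xn^2+\tau$ and $q[\tau]=B$. By (9), the optimal expected cost from $\tau$ onward is an action-independent number plus $O(n^2)$. It remains to evaluate the cost before $\tau$.

Put $M_j=n^3\min\{x/j,1\}$. Suppose the sensor enters mode dry $j$ with $q$ units and without a delivery at the fork. We claim that its least expected cost before $\tau$ is

$$r^qM_j+O(n^2). \tag{10}$$

*Upper bound.* Transmit only in slots with erasure probability $r$, and stop at the first delivery. If the battery runs out, continue on backup energy when $x\ge j$, and idle when $x<j$.

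The age is at most $xn^2+\tau$ until the delivery, and at most $\tau$ afterward. Spending the stored units takes $O(1)$ slots on average, and all are spent and erased with probability at most $r^q$. In that event, buying until a delivery costs at most $c/(1-r)+O(n^2)=n^3+O(n^2)$. Idling instead costs at most $xn^2\cdot n/j+O(n^2)$. This gives the upper bound in (10).

*Lower bound.* Put $v(q)=r^qM_j$ and $\eta=j/n$. Since $\eta M_j\le xn^2$ and $c\ge(1-r)M_j$,

$$\begin{aligned}
xn^2+(1-\eta)v(q)&\ge v(q) &&(q\ge0),\\
xn^2+(1-\eta)\,r\,v(q-1)&\ge v(q) &&(q\ge1),\\
xn^2+c+(1-\eta)\,r\,v(0)&\ge v(0).
\end{aligned}$$

These lines correspond to idling, using a stored unit, and buying a unit. Every erasure probability is at least $r$. So under any policy, the cost accumulated in mode dry $j$, plus

$$v(q[t])\,\mathbb 1\{\text{no delivery yet, and the mode is still dry }j\},$$

is a submartingale. The expected cost within the horizon is thus at least $v(q)-n^3\Pr\{\tau\ge T\mid j\}$. The subtracted term is at most $1$ once $T$ exceeds some $T_0(n)$. This proves (10).

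Finally, the fork slot costs $O(n^2)$, and after a delivery there the sensor can idle until $\tau$ at expected cost $O(n^2)$. Up to the common term and an error $O(n^2)$, idling at $\xi_x$ therefore costs $\sum_j\alpha_jr^BM_j$, while transmitting costs

$$p\sum_{j\in\mathcal P}\alpha_jr^BM_j+p\sum_{j\notin\mathcal P}\alpha_jr^{B-1}M_j.$$

Their difference is $r^{B-1}\sum_j\alpha_j\theta_jM_j$, as claimed. ∎
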